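# Nested Log-linear Parameters under Weak Confounding: Existence and Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser, Evans, Richardson and Robins showed that a positive distribution in a discrete nested Markov model is determined by its nested ingenuous parameters, which are log-linear interactions within kernels. Their theorem does not say which parameter values correspond to distributions, and it provides no efficient inverse map. In this paper we prove that a parameter vector corresponds to a distribution whenever a weighted sum of the confounding interactions at each vertex is below an absolute constant. The result holds for every acyclic directed mixed graph, and leaves the regression parameters unrestricted. The constant does not depend on the number of vertices, the sizes of the districts, or the state spaces. In this region we invert the parameterization by an explicit series, bound the error caused by removing interactions, and approximate the probabilities of sparse models in polynomial time. We also show that all parameter values are attainable exactly when no recursive head has more than two vertices.

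## 1 Introduction

The nested Markov model of an acyclic directed mixed graph (ADMG) describes equality constraints on the observed margin of a hidden variable directed acyclic graph (DAG) model [13]. Its dimension can be exponential in the number of vertices even when the graph has few edges. Shpitser et al. [14] therefore proposed the *nested ingenuous* parameters, with the aim of obtaining small submodels by setting higher order interactions to zero when confounding is weak. Their main result, Theorem 14 of [14], is that these quantities parameterize the model.

That theorem recovers a distribution from parameters already known to come from one. Once some of the parameters are changed, for instance set to zero, there may be no distribution to recover. The difficulty is already present for bidirected graphs, where the parameters are the multivariate logistic parameters of [8], and their range can be complicated [5].

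Earlier work on the range has mainly asked when it is the whole space, a property called *variation independence*. Bergsma and Rudas [3] settled this for complete hierarchical marginal log-linear parameterizations. Evans and Richardson [6] showed that the ingenuous parameterization of the ordinary Markov model of an ADMG is variation independent if and only if no head has three or more vertices. A given vector of multivariate logistic parameters can be checked by a computation on the full contingency table [12]. For nested models, smoothness [7] and tangent spaces [18] have been studied through the Möbius parameters. We know of no earlier sufficient condition for existence which is uniform in the size of the districts, even for bidirected graphs.

In this paper we give such a condition for all ADMGs. Let $\|\lambda_S\|$ be the largest absolute generalized log odds-ratio in the block of parameters with intrinsic set $S$ and head $H(S)$. We show that a distribution exists whenever

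$$\sum_{S:\ v\in H(S),\ |H(S)|\ge 2}10^{|H(S)|}\,\|\lambda_S\|\le \tfrac14\qquad\text{for every vertex }v, \tag{1}$$

and we give a convergent series for its logarithm. We also prove the nested analogue of the criterion in [6]. These results form Theorem 12. We then use them to evaluate sparse models in polynomial time, and to show that margins of weakly confounded DAGs are well approximated after their higher order parameters are removed.

## 2 Obstacles to Specifying Nested Log-linear Parameters

Call a parameter vector *legal* if it belongs to a positive distribution in the model. Two examples show how legality can fail. In both, the variables take values $\pm1$ with uniform margins, so a pair with log odds-ratio $t$ has correlation $\tanh(t/4)$.

First consider $1\leftrightarrow2\leftrightarrow3$, under which $X_1$ and $X_3$ are independent. If both edges have log odds-ratio $t$, then

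$$P(X_1\ne X_2,\ X_3\neq X_2)=\tfrac14\{1-2\tanh(t/4)\}.$$

So odds-ratios of 9 or more are illegal, whatever the three-way interaction.

Weak interactions can also accumulate. In the complete bidirected graph on $n\ge3$ vertices, give every pair the log odds-ratio $-8/(n-1)$, and set all higher interactions to zero. Since $\tanh u>u/2$ on $(0,1]$, each correlation is below $-1/(n-1)$, and $\sum_vX_v$ would have negative variance. The left side of (1) equals 800 for every $n$. Thus (1) is sharp up to the value of the constant for this family. In particular, the sum in (1) cannot be replaced by a maximum, or by any $\ell^r$ norm with $r>1$.

## 3 Cumulants and Cluster Expansions

We will use some standard tools from the theory of weakly interacting systems. For a partition $\sigma$ of a finite set into $|\sigma|$ blocks, let $\mu(\sigma)=(-1)^{|\sigma|-1}(|\sigma|-1)!$. The *cumulants* of a set function $m$ with $m(\emptyset)=1$ are

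$$c(K)=\sum_{\sigma\text{ a partition of }K}\mu(\sigma)\prod_{B\in\sigma}m(B).$$

Suppose $K$ splits into nonempty sets $K_1,K_2$ with $m(B)=m(B\cap K_1)m(B\cap K_2)$ for all $B\subseteq K$. Then $c(K)=0$. In particular $\sum_\sigma\mu(\sigma)=0$ when $|K|\geq2$.

Let $\sim$ be a symmetric, reflexive relation on a finite set. A sequence $\alpha_1,\dots,\alpha_N$ defines a simple graph on $\{1,\dots,N\}$, in which distinct $i,j$ are adjacent if $\alpha_i\sim\alpha_j$. Write $\tau(\alpha_1,\dots,\alpha_N)$ for its number of spanning trees. The following well known bound uses the condition of Kotecký and Preiss [9].

**Lemma 1** *Let $w_\alpha,a_\alpha\ge0$ satisfy $\sum_{\beta\sim\alpha}w_\beta e^{a_\beta}\le a_\alpha$ for all $\alpha$. Then for every $\alpha_1$,*

$$\sum_{N\ge1}\frac1{(N-1)!}\sum_{\alpha_2,\dots,\alpha_N}\tau(\alpha_1,\dots,\alpha_N)\prod_{i=2}^Nw_{\alpha_i}\le e^{a_{\alpha_1}}.$$

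*Proof:* Root each tree at 1, and let $t_d(\alpha_1)$ be the contribution from trees of height at most $d$. Then $t_0=1$, and deleting the root gives $t_{d+1}(\alpha)=\exp\sum_{\beta\sim\alpha}w_\beta t_d(\beta)$. By induction $t_d(\alpha)\le e^{a_\alpha}$ for all $d$. □

A cluster expansion usually starts from an explicit distribution. Here the distribution is the unknown in a system of equations spread over as many as exponentially many kernels. The main work will be to bound the terms of its solution by a number of spanning trees.

## 4 Graphs, Kernels, and Nested Log-linear Parameters

Let $\mathcal G$ be an ADMG with vertex set $V$, and let each $X_v$ have a finite state space with at least two elements. We regard all functions as functions of $x=x_V$. The set $\mathrm{pa}(R)$ consists of all parents of vertices in $R$, and may meet $R$. A set is *connected* if it is connected by bidirected edges within the set. The *districts* of $R$ are its maximal connected subsets.

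### 4.1 Reachable and Intrinsic Sets

A vertex $v\in R$ is *fixable* in $R$ if, in the subgraph induced by $R$, no other vertex of its district is a descendant of $v$. A set is *reachable* if it can be obtained from $V$ by removing fixable vertices one at a time. A district of a reachable set is *intrinsic*.

Write $H(R)=R\setminus\mathrm{pa}(R)$. Every vertex of $H(R)$ is fixable in $R$. For an intrinsic set $S$, the *recursive head* (or simply head) is $H(S)$, and the *tail* is $\mathrm{pa}(S)$. The next facts are known [7, 13].

**Lemma 2**

*(i) Every $B\subseteq V$ has a smallest reachable superset $\langle B\rangle$, and $H(\langle B\rangle)\subseteq B$.*

*(ii) Every intrinsic set $S$ is reachable, and $S=\langle H(S)\rangle$.*

*(iii) For each vertex $v$, the set $\langle v\rangle$ is the unique intrinsic set with head $\{v\}$.*

*Proof:* A fixable vertex stays fixable when other vertices are removed. So if $R$ and $R'$ are reachable, we can run a fixing sequence for $R$ starting from $R'$, skipping absent vertices, and arrive at $R\cap R'$. Hence $\langle B\rangle$ exists. A vertex of $H(\langle B\rangle)\setminus B$ could be removed, contrary to minimality.

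If $S$ is a district of a reachable set $R$, the vertices of $R\setminus S$ can be fixed in reverse topological order, so $S$ is reachable. If $\langle H(S)\rangle\ne S$, the argument above gives a vertex outside $H(S)$ which is fixable in $S$. This is impossible, since that vertex has a child in its district $S$.

Finally, $\langle v\rangle$ is connected by (ii) and minimality. Its head is nonempty, and so equals $\{v\}$ by (i). Uniqueness follows from (ii). □

### 4.2 Nested Markov Models

**Definition 3** *A* kernel system *is a family of positive functions $q_R$, indexed by the reachable sets, with $q_\emptyset=1$ and such that:*

*(N1) $q_R$ depends only on $x_{R\cup\mathrm{pa}(R)}$;*

*(N2) $\sum_{x_v}q_R=q_{R\setminus\{v\}}$ for each $v\in H(R)$;*

*(N3) $q_R=\prod_Dq_D$, where $D$ runs over the districts of $R$.*

*A* partial system *is defined in the same way on a collection of reachable sets which is closed under taking reachable subsets.*

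Fixing $v$ in a kernel means dividing by the conditional kernel of $X_v$ given its Markov blanket. A positive distribution $p$ is nested Markov exactly when every kernel obtained by valid fixings factorizes over its districts $D$ into intrinsic kernels $q_D$, each depending only on $x_{D\cup\mathrm{pa}(D)}$. In that case the kernels do not depend on the fixing order, and fixing a childless vertex is marginalization [13]. So these kernels form a kernel system with $q_V=p$.

Conversely, take a kernel system, and let $v$ be fixable in $R$, with district $D$. Use (N2) to sum out the proper descendants of $v$ in $R$, none of which lies in $D$. By (N2) and (N3), the conditional kernel of $X_v$ given the remaining variables is $q_D/q_{D\setminus\{v\}}$. By (N1) this is also the conditional given the Markov blanket, and dividing $q_R$ by it gives $q_{R\setminus\{v\}}$. Hence $q_V$ is nested Markov and the $q_R$ are its kernels. We therefore identify positive nested Markov distributions with kernel systems.

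### 4.3 The Nested Ingenuous Parameters

Let $U_v$ be the operator which averages uniformly over $x_v$, and put $\Upsilon_R=\prod_{v\in H(R)}(1-U_v)$.

**Definition 4** *A* parameter vector *$\lambda$ has one* block *$\lambda_S$ for each intrinsic set $S$. This is a function of $x_{S\cup\mathrm{pa}(S)}$ which sums to zero over each variable in $H(S)$. The* nested ingenuous parameters *of a kernel system are $\lambda_S=\Upsilon_S\log q_S$, and $\lambda$ is* legal *if it arises in this way.*

For variables with values in $\{0,1\}$ and $M=S\cup\mathrm{pa}(S)$, we have

$$\lambda_S(x)=\sum_{H(S)\subseteq A\subseteq M}(-1)^{\|x_A\|_1}\lambda_A^M,$$

where the $\lambda^M_A$ are the parameters of [14].

We call the $\lambda_{\langle v\rangle}$ *regression blocks*. For a DAG these are the only blocks. Let $\mathcal J$ be the collection of intrinsic sets whose heads have at least two vertices, and call the corresponding blocks *confounding blocks*.

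**Definition 5** *The size of a block, and the* confounding strength *of $\lambda$, are*

$$\|\lambda_S\|=\max_{x,y}\Big|\sum_{C\subseteq H(S)}(-1)^{|C|}\lambda_S(y_C,x_{V\setminus C})\Big|,\qquad \rho(\lambda)=4\max_{v\in V}\sum_{S\in\mathcal J:\,v\in H(S)}10^{|H(S)|}\|\lambda_S\|.$$

The alternating sum is unchanged if $\lambda_S$ is replaced by $\log q_S$, so it is a generalized log odds-ratio. Condition (1) says that $\rho(\lambda)\le1$. In the binary case $\|\lambda_S\|\le2^{|H(S)|}\sum_A|\lambda_A^M|$.

## 5 A Series for the Inverse Map

Fix a parameter vector $\lambda$, not assumed to be legal. We treat the regression blocks exactly, and expand in the confounding blocks. Define

$$k_v=\frac{\exp\lambda_{\langle v\rangle}}{\sum_{x_v}\exp\lambda_{\langle v\rangle}},\qquad E_vf=\sum_{x_v}k_vf .$$

If $R$ is reachable and $v\in R$, then $\langle v\rangle\subseteq R$. Hence

$$k_v\text{ depends only on }x_v\text{ and }x_{\mathrm{pa}(R)}. \tag{2}$$

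So when the variables outside $H(R)$ are held fixed, the $E_v$ with $v\in H(R)$ are the coordinate averages of a product distribution. In particular they commute. Put $\Pi_R=\prod_{v\in H(R)}(1-E_v)$. In each coordinate, $1-E_v$ and $1-U_v$ are both projections whose null space is the constants. Therefore

$$\Upsilon_R\Pi_R=\Upsilon_R. \tag{3}$$

Say that $f$ is *centered on $R$* if it depends only on $x_{R\cup\mathrm{pa}(R)}$, and $E_vf=0$ for all $v\in H(R)$. The operator $\Pi_R$ projects functions of $x_{R\cup\mathrm{pa}(R)}$ onto the centered functions.

For $S\in\mathcal J$ put $g_S=\Pi_S\lambda_S$. This is an average over $y$ of the alternating sum in Definition 5, so

$$\max_x|g_S(x)|\le\|\lambda_S\|. \tag{4}$$

Now let $K$ be a finite set of *labels*. Each label $i$ carries a set $S_i\in\mathcal J$, with head $H_i$, and a function $g_i$ centered on $S_i$. Different labels may carry the same set. For $B\subseteq K$ and $v\in V$ write

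$$R_B=\Big\langle\bigcup_{i\in B}S_i\Big\rangle,\qquad I_v=\{i\in K:v\in H_i\}.$$

**Definition 6** *Let $m(\emptyset)=1$ and $m(\{i\})=g_i$. For $|B|\ge2$ let*

$$Z(B)=-\sum_{\substack{\sigma\text{ a partition of }B\\|\sigma|\ge2}}\mu(\sigma)\prod_{B'\in\sigma}m(B'),\qquad m(B)=\Pi_{R_B}Z(B).$$

*Let $c$ denote the cumulants of $m$. For reachable $R$ and $N\ge1$, define*

$$L_{R,N}=\frac1{N!}\sum_{\substack{S_1,\dots,S_N\in\mathcal J\\S_1,\dots,S_N\subseteq R}}c(\{1,\dots,N\}),$$

*where label $i$ carries $S_i$ and $g_i=g_{S_i}$.*

Both $m(B)$ and $c(B)$ are symmetric in the labels and multilinear in the $g_i$, and they depend only on $x_{R_B\cup\mathrm{pa}(R_B)}$. For nonempty $B$, the function $m(B)$ is centered on $R_B$. For $|B|\ge2$ we have

$$c(B)=m(B)-Z(B),\qquad \Pi_{R_B}c(B)=0. \tag{5}$$

The proposed inverse of the parameterization is

$$\log q_R=\sum_{v\in R}\log k_v+\sum_{N\ge1}L_{R,N}. \tag{6}$$

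For example, take $1\leftrightarrow2$ with values $\pm1$, uniform margins, and $\lambda_{\{1,2\}}=tx_1x_2$. On sets of one, two and three labels, $m$ equals $tx_1x_2$, $0$ and $-2t^3x_1x_2$. Exponentiating (6) gives $4p=1+(t-t^3/3+\cdots)x_1x_2$, in agreement with the exact answer $1+x_1x_2\tanh t$.

## 6 Main Results

We first record uniqueness, in the form we need. For full systems this is the content of Theorem 14 of [14]. The argument is the usual one for mixed parameterizations.

**Lemma 7** *Two partial systems on the same collection, with the same parameters, are equal.*

*Proof:* We use induction on the reachable set. By (N3) it suffices to treat an intrinsic set $S$. By (N2) and the induction hypothesis, $q_S-q'_S$ sums to zero over each head variable. It is therefore fixed by the orthogonal projection $\Upsilon_S$, and

$$\sum_x(q_S-q'_S)(\log q_S-\log q'_S)=\sum_x(q_S-q'_S)\,\Upsilon_S(\log q_S-\log q'_S)=0.$$

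Each term on the left is nonnegative, and vanishes only where $q_S=q'_S$. □

The next lemma describes how $E_v$ acts on the factors in Definition 6.

**Lemma 8** *Let $B'\subseteq B\subseteq K$ and $v\in H(R_B)$. Then $B$ meets $I_v$. If $B'$ meets $I_v$ then $v\in H(R_{B'})$, and otherwise $v\notin R_{B'}\cup\mathrm{pa}(R_{B'})$.*

*Proof:* The vertex $v$ has no child in $R_B$. So for $i\in B$ we have $v\in S_i$ if and only if $i\in I_v$. By Lemma 2(i), some such $i$ exists. If $B'$ meets $I_v$, then $v\in R_{B'}\subseteq R_B$, so $v\in H(R_{B'})$. Otherwise the reachable set $R_B\setminus\{v\}$ contains every $S_i$ with $i\in B'$, and so contains $R_{B'}$. □

Let $\Gamma$ be the simple graph on $K$ in which two labels are adjacent if their heads intersect.

**Lemma 9** *If $\Gamma$ is disconnected, then $c(K)=0$.*

*Proof:* Split $K$ into nonempty sets $K_1,K_2$ with no edges between them. It is enough to show that $m(B)=m(B_1)m(B_2)$ for all $B\subseteq K$, where $B_j=B\cap K_j$. We use induction on $|B|$, and may assume both $B_j$ are nonempty.

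The set function $B'\mapsto m(B'\cap K_1)m(B'\cap K_2)$ has zero cumulant at $B$, and agrees with $m$ on proper subsets of $B$. Hence $Z(B)=m(B_1)m(B_2)$.

For $v\in H(R_B)$, exactly one of $B_1,B_2$ meets $I_v$. By Lemma 8, one factor is annihilated by $E_v$ and the other does not depend on $x_v$. So $Z(B)$ is already centered on $R_B$, and $m(B)=Z(B)$. □

Unfolding Definition 6 gives a sum over rooted trees. A *hierarchy* $\mathcal T$ on $K$ is a family of nonempty subsets, pairwise nested or disjoint, which contains $K$ and all singletons. Each $B\in\mathcal T$ with $|B|\ge2$ is partitioned by its maximal proper subsets in $\mathcal T$, which we call its *branches*. Writing $\sigma_B$ for this partition, put

$$\nu(\mathcal T)=\prod_{B\in\mathcal T,\ |B|\ge2}\{-\mu(\sigma_B)\}.$$

The number of hierarchies grows factorially even when $\Gamma$ is sparse, so we need cancellation between them.

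Let $\mathcal T(Y)$ be the smallest member of $\mathcal T$ containing $Y$. A *constraint* is a pair $(Y,\mathcal D)$, where $Y\subseteq K$ has at least two elements, and $\mathcal D$ is a family of subsets of $K$ closed under taking subsets. The hierarchy $\mathcal T$ *satisfies* the constraint if $\mathcal T(Y)\in\mathcal D$. The recursion in the next proof follows the tree building algorithm of Aho et al. [1].

**Lemma 10** *For any set of constraints, the sum of $\nu(\mathcal T)$ over the hierarchies satisfying all of them is 1 if such a hierarchy exists, and 0 otherwise.*

*Proof:* We use induction on $|K|$, the case $|K|=1$ being trivial. Suppose $\mathcal T_0$ satisfies the constraints. Discard those with $K\in\mathcal D$, since every hierarchy satisfies them. A hierarchy satisfies a remaining constraint $(Y,\mathcal D)$ exactly when $Y$ lies in one branch $B$ of $K$, and the hierarchy within $B$ satisfies $(Y,\mathcal D\cap2^B)$.

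For any nonempty $B\subsetneq K$, the constraints with $Y\subseteq B$ can be satisfied simultaneously on $B$. Indeed, the nonempty intersections of $B$ with members of $\mathcal T_0$ form a hierarchy. Its smallest member containing $Y$ is $\mathcal T_0(Y)\cap B$, which belongs to $\mathcal D$. By induction, the sum within each branch is therefore 1.

Let $\sigma_0$ be the finest partition of $K$ which splits none of the remaining sets $Y$. The existence of $\mathcal T_0$ shows that $|\sigma_0|\ge2$. The required sum is $-\sum\mu(\sigma)$, over coarsenings $\sigma$ of $\sigma_0$ with at least two blocks. This equals 1, because the sum of $\mu$ over all coarsenings is 0. □

We can now prove the main estimate. Write $\tau(\Gamma)$ for the number of spanning trees of $\Gamma$.

**Lemma 11** *For every nonempty $K$ and every $x$,*

$$|c(K)(x)|\le2^{|K|-1}\,\tau(\Gamma)\prod_{i\in K}\big(6^{|H_i|}\max|g_i|\big).$$

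*Proof:* By Lemma 9 we may assume that $\Gamma$ is connected, and the case $|K|=1$ is trivial.

*Step 1: expansion over hierarchies.* For a hierarchy $\mathcal T$, let $e_{\mathcal T}(\{i\})=g_i$. For larger $B\in\mathcal T$, let $e_{\mathcal T}(B)=\Pi_{R_B}\prod_{B'\in\sigma_B}e_{\mathcal T}(B')$. Each $e_{\mathcal T}(B)$ is centered on $R_B$, and Definition 6 gives

$$m(K)=\sum_{\mathcal T}\nu(\mathcal T)\,e_{\mathcal T}(K).$$

Suppose $v\in H(R_B)$ and only one branch of $B$ meets $I_v$. By Lemma 8, $E_v$ annihilates the product over the branches, so the factor $1-E_v$ can be dropped from $\Pi_{R_B}$. The factors which remain correspond to pairs $(v,B)$ such that $v\in H(R_B)$ and at least two branches of $B$ meet $I_v$.

Encode such a pair as $(v,Y)$, where $Y=B\cap I_v$. We recover $B$ as $\mathcal T(Y)$. A pair $(v,Y)$, with $Y\subseteq I_v$ and $|Y|\ge2$, arises in this way if and only if

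$$\mathcal T(Y)\in\mathcal D_{v,Y}:=\{B\subseteq K:\ B\cap I_v\subseteq Y,\ v\notin\mathrm{pa}(R_B)\}. \tag{7}$$

Since $R_B$ increases with $B$, the family $\mathcal D_{v,Y}$ is closed under taking subsets.

Call a set $P$ of pairs $(v,Y)$ a *pattern*, and say that $\mathcal T$ *admits* $P$ if (7) holds for each of its pairs. Expanding all the remaining factors $1-E_v$ expresses $e_{\mathcal T}(K)$ as a sum over the patterns admitted by $\mathcal T$. The term for $P$ has sign $(-1)^{|P|}$, and applies $E_v$ at $\mathcal T(Y)$ for each $(v,Y)\in P$.

*Step 2: the term for $P$ does not depend on $\mathcal T$.* In an admitted pattern, the sets $Y$ paired with a given $v$ are nested or disjoint. Given $x$, draw independent variables $\xi_{v,Y}$, for $(v,Y)\in P$, with distributions $k_v(\cdot\mid x_{\mathrm{pa}(\langle v\rangle)})$. For each label $i$, form $x^{(i)}$ from $x$ as follows. Replace $x_v$ by $\xi_{v,Y}$, where $Y$ is the smallest set with $i\in Y$ and $(v,Y)\in P$. If there is no such set, leave $x_v$ unchanged. We claim that the unsigned term for $P$ is

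$$\mathrm{val}(P)=\mathbb E\prod_{i\in K}g_i(x^{(i)}).$$

We prove the corresponding formula at each $B\in\mathcal T$, using only the labels in $B$ and the pairs with $Y\subseteq B$. It is trivial at singletons. Different branches of $B$ use different variables $\xi$, so the product of their expectations is a single expectation.

Now apply $E_v$ for a pair with $\mathcal T(Y)=B$. Since $v\notin\mathrm{pa}(R_B)$, the variable $x_v$ is not a tail argument of any $g_i$ with $i\in B$. By (2), it does not enter the distribution of any $\xi$ drawn so far within $B$. It occurs only in those $g_i$, $i\in Y$, in which it has not yet been replaced. So $E_v$ replaces exactly these occurrences by a new variable $\xi_{v,Y}$. This proves the claim, and shows that $|\mathrm{val}(P)|\le\prod_i\max|g_i|$.

*Step 3: cancellation.* Let $\mathcal P$ be the set of patterns admitted by at least one hierarchy. Exchanging the sums over $\mathcal T$ and $P$, and applying Lemma 10, gives

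$$m(K)=\sum_{P\in\mathcal P}(-1)^{|P|}\,\mathrm{val}(P).$$

The expansion of $Z(K)$ is the same, except that no operator is applied at $K$. This replaces each $\mathcal D_{v,Y}$ by $\mathcal D_{v,Y}\setminus\{K\}$, which is also closed under taking subsets. So $Z(K)$ is the same sum over a subset of $\mathcal P$. By (5),

$$|c(K)|\le|\mathcal P|\prod_i\max|g_i|.$$

*Step 4: counting patterns.* For each $P\in\mathcal P$, choose a hierarchy admitting it, and a linear order on $K$ in which all members of that hierarchy are intervals. The order induces an acyclic orientation of $\Gamma$. Each $I_v$ is a clique, so the orientation determines the order on $I_v$. In this order, the sets paired with $v$ in $P$ are nested or disjoint intervals of size at least two.

The number of such families of intervals on $d\ge1$ points is the large Schröder number $r_{d-1}$ [17, Section 6.2]. The generating function $\sum_nr_nz^n=(1-z-\sqrt{1-6z+z^2})/(2z)$ converges to 2 at $z=1/6$, so $r_{d-1}\le6^d$. Thus each orientation accounts for at most $\prod_v6^{|I_v|}=\prod_i6^{|H_i|}$ patterns.

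Finally, let $T_\Gamma$ be the Tutte polynomial. The number of acyclic orientations is $T_\Gamma(2,0)$ [16], and $\tau(\Gamma)=T_\Gamma(1,1)$. The polynomial has nonnegative coefficients, and degree $|K|-1$ in its first argument. Hence $T_\Gamma(2,0)\le2^{|K|-1}\tau(\Gamma)$. □

### 6.1 The Main Result

**Theorem 12** *Let $\mathcal G$ be any ADMG, with any finite state spaces of size at least two.*

*(a) Every parameter vector with $\rho=\rho(\lambda)\le1$ belongs to exactly one positive distribution in the nested Markov model of $\mathcal G$. Its kernels are given by (6), and for all reachable $R$, all $x$ and all $\ell\ge0$,*

$$\sum_{N>\ell}|L_{R,N}(x)|\le\rho^{\ell+1}|R|/8. \tag{8}$$

*(b) If $\lambda$ and $\lambda'$ have the same regression blocks, and $\rho(\lambda),\rho(\lambda')\le1$, then their kernels satisfy*

$$\max_x|\log q_R-\log q'_R|\le\sum_{S\in\mathcal J,\ S\subseteq R}10^{|H(S)|}\|\lambda_S-\lambda'_S\|.$$

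*(c) Every parameter vector is legal if and only if every recursive head of $\mathcal G$ has at most two vertices.*

*Proof of (a):* Apply Lemma 1 on $\mathcal J$, with $S\sim S'$ when their heads intersect, and with

$$w_S=2\cdot6^{|H(S)|}\|\lambda_S\|,\qquad a_S=|H(S)|/2.$$

Since $6\sqrt e<10$, we have $\sum_{S'\sim S}w_{S'}e^{a_{S'}}\le|H(S)|\rho/2\le a_S$, as required. Lemma 11 and (4) then give

$$\sum_{N\geq1}|L_{R,N}|\le\frac12\sum_{S\in\mathcal J,\,S\subseteq R}w_Se^{a_S}\le\sum_{S\in\mathcal J,\,S\subseteq R}10^{|H(S)|}\|\lambda_S\|\le\rho|R|/8.$$

The last step uses the fact that each of these heads has at least two vertices. Now $L_{R,N}$ is homogeneous of degree $N$ in the confounding blocks. If $\rho>0$, dividing those blocks by $\rho$ gives $\sum_N\rho^{-N}|L_{R,N}|\le|R|/8$, and hence (8). If $\rho=0$, all the terms vanish.

Define $F_R=\exp\sum_NL_{R,N}$ and $q_R=F_R\prod_{v\in R}k_v$. These functions are positive and satisfy (N1). Every intrinsic subset of $R$ lies in one district of $R$. By Lemma 9, a term involving sets from different districts vanishes. This gives (N3).

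For (N2), the exponential formula gives

$$F_R=1+\sum_{N\ge1}\frac1{N!}\sum_{\substack{S_1,\dots,S_N\in\mathcal J\\S_1,\dots,S_N\subseteq R}}m(\{1,\dots,N\}).$$

The series in $N$ converges absolutely because $\sum_N|L_{R,N}|$ is finite. Let $v\in H(R)$, and consider a term with label set $K$, so that $R_K\subseteq R$. If some $S_i$ contains $v$, then $v\in H(R_K)$ and $E_vm(K)=0$. Otherwise $R_K\subseteq R\setminus\{v\}$, and $m(K)$ does not depend on $x_v$. Hence $E_vF_R=F_{R\setminus\{v\}}$. By (2), no other factor $k_u$, $u\in R$, depends on $x_v$, and (N2) follows.

We have constructed a kernel system, and it remains to find its parameters. Let $S$ be intrinsic, and consider a term $c(K)$ in $\log F_S$. If $R_K\ne S$, then by Lemma 2(ii) the set $R_K$ omits some $v\in H(S)$. In that case $c(K)$ does not depend on $x_v$, so $\Upsilon_Sc(K)=0$. If $R_K=S$ and $|K|\ge2$, then $\Upsilon_Sc(K)=0$ by (3) and (5). The only other term is $g_S$, which is present when $S\in\mathcal J$, and $\Upsilon_Sg_S=\lambda_S$ by (3).

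By (2), the function $\Upsilon_S\sum_{u\in S}\log k_u$ is zero if $S\in\mathcal J$, and is $\lambda_S$ if $S=\langle v\rangle$. So $\Upsilon_S\log q_S=\lambda_S$ in both cases. Uniqueness follows from Lemma 7.

*Proof of (b):* The function $\rho$ is convex, so it is at most 1 on the segment from $\lambda$ to $\lambda'$. The $k_v$ are constant on this segment. By symmetry and multilinearity, the derivative of $L_{R,N}$ along the segment is obtained by replacing $1/N!$ with $1/(N-1)!$, and $g_1$ with $\Pi_{S_1}(\lambda'_{S_1}-\lambda_{S_1})$. By Lemmas 11 and 1, the absolute values of these derivatives sum to at most

$$\sum_{S\in\mathcal J,\,S\subseteq R}6^{|H(S)|}\|\lambda'_S-\lambda_S\|\,e^{|H(S)|/2}.$$

Integrating along the segment proves the bound.

*Proof of (c):* Suppose all heads have at most two vertices. Given $\lambda$, we construct $q_R$ by induction on $|R|$. If $R$ has several districts, define $q_R$ by (N3). Properties (N1) and (N2) are then inherited from the districts. If $R=\langle v\rangle$, put $q_R=q_{R\setminus\{v\}}k_v$.

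In the remaining case, $R$ is intrinsic with head $\{u,v\}$. Write $q_0=q_{R\setminus\{u,v\}}$. For each value of $x_{\mathrm{pa}(R)}$, the ratios $q_{R\setminus\{v\}}/q_0$ and $q_{R\setminus\{u\}}/q_0$ are positive distributions for $X_u$ and $X_v$. The rows and columns of the positive matrix $\exp\lambda_R$ can be rescaled to have these margins [15]. Let $q_R$ be $q_0$ times the rescaled matrix. Then (N1) and (N2) hold, and $\Upsilon_R\log q_R=\lambda_R$. So $\lambda$ is legal.

Conversely, let $S$ be intrinsic with $|H(S)|\ge3$. Take a minimal tree of bidirected edges in $S$ which contains $H(S)$, and let $W$ be its vertex set. Its leaves lie in $H(S)$. Choose two leaves $u_1,u_2$, and a third vertex $u_3\in H(S)$. Both sets $W_j=W\setminus\{u_j\}$, $j=1,2$, are connected.

For each $v$, choose a positive distribution $b_v$ for $X_v$, and a function $s_v(x_v)\in\{-1,1\}$ with mean zero under $b_v$. Put $f_j=\prod_{v\in W_j}s_v$. For reachable $R\subsetneq S$, define

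$$q_R=\Big(1+\frac34\sum_{j:\,W_j\subseteq R}f_j\Big)\prod_{v\in R}b_v.$$

Since $S=\langle H(S)\rangle$, no such $R$ contains both $W_1$ and $W_2$. Hence $q_R>0$. Property (N1) is clear, (N2) holds because each $s_v$ has mean zero, and (N3) holds because the $W_j$ are connected. So this is a partial system. Extend its parameters arbitrarily to a parameter vector $\lambda$.

If $\lambda$ were legal, its kernel system would extend the partial system, by Lemma 7. Fix $x_{V\setminus S}$ and take expectations under $q_S$. By (N2), the margins omitting $u_1$, $u_2$ and $u_3$ give respectively

$$\mathbb Ef_1=\tfrac34,\qquad\mathbb Ef_2=\tfrac34,\qquad\mathbb Ef_1f_2=\mathbb Es_{u_1}s_{u_2}=0.$$

Then the nonnegative variable $(1-f_1)(1-f_2)$ has mean $-1/2$, a contradiction. □

The criterion in (c) can be tested in polynomial time. If $|H(S)|\ge4$ in the construction above, then the district of $S\setminus\{u_1\}$ containing $W_1$ is a smaller intrinsic set, and its head contains $H(S)\setminus\{u_1\}$. So a minimal offending set has a head of size exactly three. It therefore suffices to compute $\langle B\rangle$ for every triple $B$, by fixing vertices outside $B$ for as long as possible, and to check whether it is connected with head $B$.

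## 7 Sparse Models

Removing confounding blocks cannot increase $\rho$. So if $\rho(\lambda)\le1$, any collection of them may be set to zero, and Theorem 12(b) bounds the resulting error. We now show that the resulting sparse models can be evaluated without forming a table over a district. The method of truncating a series for the logarithm, and enumerating connected terms, is due to Barvinok [2] and to Patel and Regts [10].

**Corollary 13** *Fix $\rho_0<1$ and integers $h,d,s$. Suppose that $\rho(\lambda)\le\rho_0$ and that each variable has at most $s$ states. Suppose also that the nonzero confounding blocks are given as a list, that their heads have at most $h$ vertices, and that each vertex lies in at most $d$ of these heads. Then for any reachable $R$, any $x$ and any $\varepsilon\in(0,1)$, the value $\log q_R(x)$ can be computed to within $\varepsilon$ in a number of steps polynomial in $|V|/\varepsilon$. A step is an arithmetic operation, an exponential or logarithm, or the evaluation of a block at a point.*

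*Proof:* By (8), we may truncate (6) at $\ell=O(1+\log(|V|/\varepsilon))$. A multiset of blocks contributes its cumulant divided by the factorials of its multiplicities. By Lemma 9, we need only multisets whose distinct members are connected by intersecting heads.

The intersection graph has at most $d|V|$ nodes, and degree at most $hd$. In a graph of maximum degree $\Delta$, at most $(e\Delta)^{j-1}$ connected sets of size $j$ contain a given node [4]. So there are $|V|e^{O(\ell)}$ relevant multisets, and they can be listed by adding one block at a time.

For each multiset $K$, Lemma 8 shows that only the variables in $\bigcup_iH_i$ are ever averaged. Hold the other variables at $x$, and tabulate $m(B)$ and $c(B)$, for $B\subseteq K$, on the at most $s^{h\ell}$ remaining configurations. For this use $m(B)=\Pi_{R_B}Z(B)$, equation (5), and the moment–cumulant recursion

$$Z(B)=\sum_{B':\ i\in B'\subsetneq B}c(B')\,m(B\setminus B'),$$

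where $i$ is any fixed label in $B$. Each $R_B$ can be found in polynomial time. The total cost is $e^{O(\ell)}$ times a polynomial in $|V|$. □

Taking $R=V$ gives the joint probabilities to any prescribed relative error. No bound on district size, tail size or treewidth is needed.

### 7.1 Weak Hidden Confounders

Shpitser et al. [14] observed in simulations that higher order parameters contribute little when the data come from certain hidden variable DAGs. We prove a statement of this kind for sufficiently weak confounders.

Consider a DAG whose hidden variables have no parents, and have arbitrary state spaces. Let $\mathcal G$ be its latent projection, so that $u\leftrightarrow v$ when $u$ and $v$ share a hidden parent. Suppose that the conditional distribution of each observed variable, given all its parents, has the form

$$b_v(x_v\mid x_{\mathrm{pa}(v)})\,(1+\eta_v),\qquad|\eta_v|\le\delta.$$

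Here $b_v$ is an arbitrary positive kernel, and $\eta_v$ is a function of $x_v$, $x_{\mathrm{pa}(v)}$ and the hidden parents of $v$.

**Corollary 14** *Suppose each vertex of $\mathcal G$ meets at most $\Delta$ bidirected edges, where $\Delta\geq1$, and that $\delta\le1/(1000\Delta)$. Then the parameters of the observed distribution $p$ satisfy $\rho(\lambda)\le1/6$. For every $h\ge1$, setting to zero all blocks with more than $h$ head vertices gives a legal parameter vector, whose distribution $p_h$ satisfies*

$$\max_x|\log p(x)-\log p_h(x)|\le2^{-h}|V|/24.$$

*Proof:* Let $\mathbb E$ denote expectation over the hidden variables. The functions $q_R=\prod_{v\in R}b_v\cdot\mathbb E\prod_{v\in R}(1+\eta_v)$ satisfy (N1)–(N3), so they are the kernels of $p$.

For nonempty connected sets $C$, put $\zeta_C=\mathbb E\prod_{v\in C}\eta_v$, so that $|\zeta_C|\le\delta^{|C|}$. Write $C\sim C'$ if $C\cup C'$ is connected. Since the hidden variables are independent, $\mathbb E\prod_{v\in R}(1+\eta_v)$ is the sum of $\prod\zeta_C$ over all families of pairwise unrelated connected subsets of $R$. Its logarithm is given by the Mayer series

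$$\sum_{N\ge1}\frac1{N!}\sum_{C_1,\dots,C_N\subseteq R}\varphi(C_1,\dots,C_N)\prod_i\zeta_{C_i} \tag{9}$$

whenever that series converges absolutely. The coefficients do not depend on $R$, and satisfy $|\varphi|\le\tau(C_1,\dots,C_N)$ [11].

Put $w_C=(40\delta)^{|C|}$ and $a_C=|C|$. The count of connected sets used above gives

$$\sum_{C\ni v}w_Ce^{a_C}\le\frac{40e\delta}{1-40e^2\Delta\delta}\le\frac1{6\Delta}.$$

A set related to $C$ must contain one of at most $(\Delta+1)|C|$ vertices. So Lemma 1 applies, and (9) converges absolutely.

Let $S\in\mathcal J$. The operator $\Upsilon_S$ annihilates $\sum_{v\in S}\log b_v$. It also annihilates a term of (9) with union $W\subseteq S$, unless $H(S)\subseteq W$. In that case $S=\langle W\rangle$, so each term contributes to at most one confounding block. Its contribution to $20^{|H(S)|}\|\lambda_S\|$ is at most $40^{|W|}$ times its largest absolute value. Rooting each term at a set $C_i$ containing $v$, and using Lemma 1, we obtain

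$$\sum_{S\in\mathcal J:\,v\in H(S)}20^{|H(S)|}\|\lambda_S\|\le\sum_{C\ni v}w_Ce^{a_C}\le\frac16 .$$

Since $|H(S)|\ge2$, this gives $\rho(\lambda)\le1/6$. It also gives

$$\sum_{S:\ |H(S)|>h}10^{|H(S)|}\|\lambda_S\|\le2^{-h-1}|V|/12.$$

The result follows from Theorem 12(a) and (b). □

Under these assumptions, heads of size $O(\log(|V|/\varepsilon))$ suffice to approximate every log-probability to within $\varepsilon$, however large the districts are.

## 8 Discussion and Conclusions

We have strengthened the parameterization theorem of [14] by adding existence, stability and an explicit inverse. When all heads have at most two vertices, the parameters may be chosen freely. For every other graph some restriction is necessary, and the local condition (1) is sufficient. Specialized to complete bidirected graphs, it gives an existence theorem for multivariate logistic models in any number of variables.

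The constants have not been optimized, and they are conservative. For a bidirected path with only pairwise interactions, (1) allows log odds-ratios up to $1/800$, for any length and any univariate margins. The obstruction in Section 2 appears only at $\log9$. Likewise, Corollary 14 assumes weaker confounding than was used in the simulations of [14]. We have not described the full range when large heads are present, and we do not know whether the exponential weight on the head size is necessary.

## References

[1] A. V. Aho, Y. Sagiv, T. G. Szymanski and J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J. Comput.*, 10, 1981.

[2] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[3] W. P. Bergsma and T. Rudas. Marginal models for categorical data. *Ann. Statist.*, 30, 2002.

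[4] C. Borgs, J. Chayes, J. Kahn and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures Algorithms*, 42, 2013.

[5] M. Drton and T. S. Richardson. Binary models for marginal independence. *J. R. Stat. Soc. B*, 70, 2008.

[6] R. J. Evans and T. S. Richardson. Marginal log-linear parameters for graphical Markov models. *J. R. Stat. Soc. B*, 75, 2013.

[7] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.

[8] G. F. V. Glonek and P. McCullagh. Multivariate logistic models. *J. R. Stat. Soc. B*, 57, 1995.

[9] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 103, 1986.

[10] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 46, 2017.

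[11] O. Penrose. Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*. Benjamin, 1967.

[12] B. F. Qaqish and A. Ivanova. Multivariate logistic models. *Biometrika*, 93, 2006.

[13] T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 51, 2023.

[14] I. Shpitser, R. J. Evans, T. S. Richardson and J. M. Robins. Sparse nested Markov models with log-linear parameters. In *Proc. UAI*, 2013. arXiv:1309.6863.

[15] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74, 1967.

[16] R. P. Stanley. Acyclic orientations of graphs. *Discrete Math.*, 5, 1973.

[17] R. P. Stanley. *Enumerative Combinatorics*, Volume 2. Cambridge University Press, 1999.

[18] H. Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.
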